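\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sh}{\mathsf{T}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\1}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}

\begin{center}
{\Large\textbf{Logarithmic rate and Cauchy limit of the least squares estimator for fractional equations with periodic drift}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the least squares estimator (LSE), defined through Skorohod integrals, for a scalar equation driven by a fractional Brownian motion with $\frac12<H<1$, when the drift is periodic both in time and in the state. This class contains the angular version of the fractional Ornstein-Uhlenbeck process with periodic mean. It is ergodic on the circle but not contractive. We show that the usual asymptotic theory fails for every such drift that depends on the state. The LSE is consistent in probability, yet it is almost surely unbounded. Its exact rate is $(\log n)^{2-2H}$, and its limit law is strictly $1$-stable, with Cauchy projections whose scale we compute. If the noise is replaced by fractional noise of the second kind, the LSE is strongly consistent.
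\end{abstract}

\noindent\textbf{Keywords:} Fractional Brownian motion; Periodic drift; Least squares estimator; Skorohod integral; Stable limit theorem.

\section{Introduction}

The fractional Ornstein-Uhlenbeck process (fOU) with periodic mean is the solution of
\begin{equation}\label{fou}
dX_t=\Big(\sum_{i}\mu_i\varphi_i(t)-\alpha X_t\Big)dt+dB^H_t ,
\end{equation}
where $B^H$ is a fractional Brownian motion (fBm) with $\frac12<H<1$, the $\varphi_i$ have period $1$, and $\alpha>0$. Following Hu and Nualart \cite{HN}, its drift is estimated from $\{X_t,0\leq t\leq n\}$ by a least squares estimator (LSE) in which stochastic integrals are taken in the Skorohod sense. The following is known.
\begin{itemize}
\item For \eqref{fou}, weak consistency and a Gaussian limit at rate $n^{1-H}$ were obtained in \cite{DFW} when $H<\frac34$. Bajja, Es-Sebaiy and Viitasaari \cite{BEV} revised the limiting covariance and proved strong consistency for all $\frac12<H<1$. They also proved strong consistency and asymptotic normality for the fOU of the second kind.
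\item For nonlinear drifts, Hu, Nualart and Zhou \cite{HNZ} proved strong consistency under a one-sided dissipative Lipschitz condition. A condition of the same type underlies the nonparametric Skorohod estimator of \cite{CM}.
\end{itemize}
In all these models the flow is a contraction, so that the Malliavin derivative $D_sX_t$ has a deterministic, exponentially decaying bound. Ergodicity does not require contraction \cite{Hairer}, and mildly non-contractive drifts have been handled in averaging and in density estimation \cite{LS,ANPS}. To our knowledge, the behaviour of the LSE in an ergodic model without contraction has not been determined.

We determine it when the periodic mean is allowed to be periodic in the state as well. Let $\TT=\R/\Z$, let $\varphi_1,\dots,\varphi_p\in C^2(\TT^2)$ be linearly independent, and consider
\begin{equation}\label{sde}
dX_t=b(t,X_t)\,dt+dB^H_t,\qquad X_0=x_0,\qquad b=\theta^\top\varphi=\sum_{i=1}^p\theta_i\varphi_i .
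\end{equation}
On functions of $(t,x)$ a prime denotes $\partial_x$. Our only further assumption is
\[
L:=\sup|b'|>0 .
\]
The basic example is \eqref{fou} with $\alpha X_t$ replaced by $\alpha\sin(2\pi X_t)$, which is the usual form of mean reversion for an angle or a phase (see \cite{GSMH} for Brownian noise). The LSE is
\begin{equation}\label{lse}
\widehat\theta_n=Q_n^{-1}\int_0^n\varphi(t,X_t)\,\delta X_t,\qquad Q_n=\int_0^n\varphi\varphi^\top(t,X_t)\,dt,
\end{equation}
where $\delta X_t=b(t,X_t)dt+\delta B^H_t$. As in the works above, the Skorohod integral contains a trace term that depends on the true parameter. For every $\frac12<H<1$ we prove the following.
\begin{itemize}
\item The LSE is not strongly consistent. In fact, almost surely,
\[
\limsup_{n\to\infty}\frac{\log|\widehat\theta_n-\theta|}{\log\log n}=2H-1 ,
\]
see Theorem \ref{th:as}.
\item It is consistent in probability, and
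\[
(\log n)^{2-2H}(\widehat\theta_n-\theta)\overset{law}{\longrightarrow}H(2H-1)\lambda^{2-2H}Q^{-1}Z ,
\]
where $\lambda>0$ is a Lyapunov exponent, $Q=\lim Q_n/n$, and $Z\neq0$ is a strictly $1$-stable vector. We compute its scale in each direction and identify the directions in which it is deterministic, see Theorem \ref{th:law}.
\item With noise of the second kind, the LSE is strongly consistent, see Theorem \ref{th:second}.
\end{itemize}

The mechanism is as follows. The derivative $D_sX_t$ tends to $0$ almost surely as $t\to\infty$, but its mean does not, because the flow preserves the length of the circle. About once in $n$ units of time, the solution follows an unstable orbit for a time $\lambda^{-1}\log n$, and $D_sX_t$ reaches order $n$. These few excursions dominate the Skorohod integral, and the covariance of the noise at that lag supplies the factor $(\log n)^{2H-2}$. This is unrelated to the Cauchy limit for the non-ergodic fOU \cite{EEO}, which arises as a ratio of Gaussian variables.

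The main step is a tail estimate of Kesten-Goldie type \cite{Kesten,Goldie} for a perpetuity whose coefficients have long memory (Proposition \ref{pr:tail}). We obtain it by splitting off from the noise a sequence of independent Gaussian variables, which turns $X$ into a Markov chain in a random environment. Several classical ideas are then used. Identifying a rescaled invariant measure by a Choquet-Deny argument goes back to \cite{BBE}. Our stable limit theorem follows the anti-clustering and telescoping scheme of \cite{DH,BJMW}, and \eqref{shift} is a form of the time change formula of \cite{BS}. Tails of index one and Cauchy laws of a related origin are known for random operators \cite{TC,AW}.

Section 2 treats equation \eqref{sde}, and Section 3 treats noise of the second kind. The Appendix contains the Markov structure and the tail estimates, and uses no result of Sections 2 and 3.

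\section{LSE for the fractional equation with periodic drift}

Write $G$ for the noise, extended to $\R$ with stationary increments, and $r$ for its covariance density. In this section $G=B^H$ and $r(u)=H(2H-1)|u|^{2H-2}$. The derivative of the flow is
\[
J_{s,t}=\exp\int_s^tb'(u,X_u)\,du ,
\]
a notation that we also use for $t<s$. Throughout, $g=\zeta^\top\varphi$ with $\zeta\in\R^p$. We have $\widehat\theta_n-\theta=Q_n^{-1}I_n(\varphi)$, where (see the Appendix)
\begin{equation}\label{trace}
I_n(g):=\int_0^ng(t,X_t)\,\delta G_t=\int_0^ng(t,X_t)\,dG_t-\int_0^n\!\!\int_0^tg'(t,X_t)J_{s,t}\,r(t-s)\,ds\,dt
\end{equation}
and $dG$ denotes the Young integral.

By Lemma \ref{le:split} we may write
\begin{equation}\label{split}
G_t=R_t+\sum_{k\in\Z}\xi_k\int_0^t\psi(u-k)\,du ,
\end{equation}
where $\psi$ is a smooth probability density supported in $(0,1)$, the $\xi_k$ are i.i.d.\ Gaussian, and $R$ is an independent Gaussian process. Given $R$, the sequence $X_k\in\TT$ is a Markov chain, and it has a stationary version indexed by $\Z$. By Lemma \ref{le:transfer} it suffices to prove our results for that version, with $I_n(g)$ defined by the right side of \eqref{trace}. So from now on we use this notation:
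\begin{itemize}
\item $P$ is the stationary law, $\sh$ is the time shift by one unit, and $\F_k=\sigma(R;\,X_j,\xi_{j-1},\,j\leq k)$;
\item $P^*$ is the law under which $X_0$ is uniform on $\TT$ and independent of $(R,\xi)$, and $X$ solves the equation in both directions of time;
\item $C,c>0$ and $\varrho\in(0,1)$ are constants that may change from line to line.
\end{itemize}
The limits
\[
\lambda=\lim_{n\to\infty}\frac1nE^*[J_{0,n}\log J_{0,n}],\qquad
\mm=\lim_{n\to\infty}\frac1nE\int_0^nJ_{s,n}\,ds
\]
exist and are positive, by Lemma \ref{le:ld} and \eqref{mob}. Here $-\lambda$ is the Lyapunov exponent of the inverse flow, and $\mm$ is the mean response of the velocity to a constant force. We put
\[
u_x=\frac{\log x}\lambda,\qquad \ell=\lceil n^{(1-H)/4}\rceil,\qquad
A_k=\int_{-\infty}^kJ_{s,k}\,ds,\qquad A_k^{[m]}=\int_{k-m}^kJ_{s,k}\,ds .
\]

By Lemma \ref{le:transfer}, $I_n(g)=\sum_{k=0}^{n-1}D_k+O(1)$ almost surely, where
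\begin{equation}\label{Dk}
D_k=\int_k^{k+1}g(t,X_t)\,dG_t-\int_k^{k+1}\!\!\int_{-\infty}^tg'(t,X_t)J_{s,t}\,r(t-s)\,ds\,dt .
\end{equation}
We extract a martingale from this sum. For a weight $w$, define
\begin{align*}
h_k[w]&=\int_k^\infty w(t)\,E[g'(t,X_t)J_{k,t}\,|\,\F_k]\,dt,\\
d_k[w]&=\int_k^{k+1}w(t)g'(t,X_t)J_{k,t}\,dt+J_{k,k+1}h_{k+1}[w]-h_k[w].
\end{align*}
Write $h_k,d_k$ when $w=1$, and $h_{s,k},d_{s,k}$ when $w=r(\cdot-s)$ with $s\leq k$. By the exponential bound \eqref{decay}, these variables are bounded, and $E[d_k[w]|\F_k]=0$. The same bound gives, for integers $u\geq0$ and $u\leq k-s\leq u+1$,
\begin{equation}\label{dsk}
|h_{s,k}|+|d_{s,k}|\leq Cr(u+1),\qquad |d_{s,k}-r(u+1)d_k|\leq C(u+1)^{2H-3}.
\end{equation}
Splitting the inner integral in \eqref{Dk} at $s=k$, we obtain
\begin{equation}\label{decomp}
D_k=U_k-\Delta_k+V_{k+1}-V_k,\qquad \Delta_k=\int_{-\infty}^kJ_{s,k}d_{s,k}\,ds,\quad V_k=\int_{-\infty}^kJ_{s,k}h_{s,k}\,ds,
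\end{equation}
where
\[
U_k=\int_k^{k+1}g(t,X_t)\,dG_t-\int_k^{k+1}\Big(\int_s^{k+1}g'(t,X_t)J_{s,t}r(t-s)\,dt+J_{s,k+1}h_{s,k+1}\Big)ds .
\]
All these sequences are stationary. The variable $U_0$ is square integrable, and $EU_0=0$ by \eqref{mean} and stationarity.

We begin with the almost sure behaviour.

\begin{theorem}\label{th:as}
Assume that $\frac12<H<1$. Then, almost surely,
\[
\limsup_{n\to\infty}\frac{|\widehat\theta_n-\theta|}{(\log n)^\beta}=
\begin{cases}\infty&\text{if }\beta\leq 2H-1,\\ 0&\text{if }\beta>2H-1.\end{cases}
\]
\end{theorem}

\begin{proof}
By Lemma \ref{le:transfer}, $Q_n/n$ converges almost surely to a positive definite matrix $Q$. Since $\theta^\top I_n(\varphi)=I_n(b)$, the result follows from Proposition \ref{pr:as} below.
\end{proof}

\begin{proposition}\label{pr:as}
Almost surely, $I_n(g)=o(n(\log n)^\beta)$ for every $\beta>2H-1$, and
\[
\liminf_{n\to\infty}\frac{I_n(b)}{n(\log n)^{2H-1}}=-\infty .
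\]
\end{proposition}

\begin{proof}
Let $\widehat A_k=\sum_{u\geq0}r(u+1)J_{k-u,k}$. It is $\F_k$-measurable, and $|\Delta_k|+|V_k|\leq C\widehat A_k$. For $x\geq2$, the terms with $u\leq(\log x)/(2L)$ add up to at most $C\sqrt x$, and the others to at most $C(\log x)^{2H-2}A_k$. Thus \eqref{tail} gives $P(\widehat A_0>x)\leq Cx^{-1}(\log x)^{2H-2}$. With $y_n=n(\log n)^\beta$, it follows that
\[
\sum_{n\geq2}E\big[(\widehat A_n/y_n\wedge1)^2\big]\leq C\sum_{n\geq2}n^{-1}(\log n)^{2H-2-\beta}<\infty .
\]
Hence $\widehat A_n/y_n\to0$, and the martingale $\sum_ky_k^{-1}\Delta_k\1_{\{\widehat A_k\leq y_k\}}$ converges, almost surely. Kronecker's lemma, the ergodic theorem for $U_k$ and \eqref{decomp} prove the first claim.

For $g=b$ we have $b'(t,X_t)J_{s,t}=\partial_t(J_{s,t}-1)$. Integration by parts gives
\[
I_n(b)=\int_0^nb(t,X_t)\,dG_t-\int_0^n(J_{s,n}-1)r(n-s)\,ds+\int_0^n\!\!\int_0^t(J_{s,t}-1)r'(t-s)\,ds\,dt .
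\]
By \eqref{back}, $E|J_{s,t}-1|\leq C((t-s)\wedge1)$, and $(u\wedge1)|r'(u)|$ is integrable on $(0,\infty)$. By the ergodic theorem, the first and last terms are $O(n)$ almost surely. Since $A_0J_{0,n}\to0$ by \eqref{trunc}, we get
\[
I_n(b)=-A_n^r+O(n),\qquad A^r_n:=\int_{-\infty}^nJ_{s,n}r(n-s)\,ds .
\]
The event $\{\limsup A^r_n/(n(\log n)^{2H-1})=\infty\}$ is shift invariant. By ergodicity it is enough to show that it has positive probability.

For large $n$, put $x_n=n\log n\log\log n$, $m_n=\lceil2u_{x_n}\rceil$ and $\mathcal E_n=\{A_n^{[m_n]}>x_n\}$. On $\mathcal E_n$,
\[
A_n^r\geq r(m_n)x_n\geq c\,n(\log n)^{2H-1}\log\log n .
\]
By Proposition \ref{pr:tail} and \eqref{lag}, $P(\mathcal E_n)\geq P(A_0>2x_n)-o(1/x_n)\geq c/x_n$, which is not summable. Let $n<n'$. If $n'-n>m_{n'}$, then \eqref{forw} and \eqref{tail} give
\[
P(\mathcal E_n\cap\mathcal E_{n'})\leq CE\big[P(\mathcal E_n|R)P(\mathcal E_{n'}|R)\big]\leq C/(x_nx_{n'}).
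\]
The remaining $n'$ satisfy $n'-n\leq C\log n$, and by \eqref{pair} the sum of $P(\mathcal E_n\cap\mathcal E_{n'})$ over them is at most $C/x_n$. By the Kochen-Stone lemma, infinitely many $\mathcal E_n$ occur with positive probability.
\end{proof}

We turn to the limit law. Under $P^*$ the series $\sum_{k\in\Z}J_{0,k}$ converges almost surely, by Lemmas \ref{le:contr} and \ref{le:ld}. So we can define
\begin{equation}\label{sigma}
W(g)=\int_\R g'(t,X_t)J_{0,t}\,dt,\qquad
\sigma(g)=\frac{\pi\mm}{2\lambda}\,E^*\Big[\frac{|W(g)|}{\sum_{k\in\Z}J_{0,k}}\Big].
\end{equation}
A Cauchy law of scale $\sigma\geq0$ is a law with characteristic function $t\mapsto e^{iat-\sigma|t|}$ for some $a\in\R$.

\begin{theorem}\label{th:law}
Assume that $\frac12<H<1$. Then, as $n\to\infty$,
\[
(\log n)^{2-2H}(\widehat\theta_n-\theta)\overset{law}{\longrightarrow}H(2H-1)\lambda^{2-2H}Q^{-1}Z ,
\]
where $Q=E\int_0^1\varphi\varphi^\top(t,X_t)dt$ and $Z$ is the strictly $1$-stable vector with $Ee^{-i\zeta^\top Z}=e^{\Lambda(\zeta^\top\varphi)}$, the function $\Lambda$ being given by \eqref{Lambda}. Moreover:
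\begin{enumerate}
\item $\zeta^\top Z$ has a Cauchy law of scale $\sigma(\zeta^\top\varphi)$;
\item this scale vanishes if and only if $\zeta^\top\varphi'$ is a constant multiple of $b'$;
\item $\theta^\top Z=\mm>0$ almost surely. In particular $Z\neq0$, so the rate is exact.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $r(u_n)=H(2H-1)\lambda^{2-2H}(\log n)^{2H-2}$. By Propositions \ref{pr:red} and \ref{pr:stable} below, every linear form of $I_n(\varphi)/(nr(u_n))$ converges in law. So this vector converges to a vector $Z$ with the stated characteristic function, and assertion 1 holds. Assertion 2 is Proposition \ref{pr:nondeg}.

For $g=b$, \eqref{back} gives $h_k=\chi_k-1$ and $d_k=J_{k,k+1}\chi_{k+1}-\chi_k$, where $\chi_k$ stands for $\chi_k(X_k)$. Hence
\[
A_kd_k=A_{k+1}\chi_{k+1}-A_k\chi_k-\chi_{k+1}A^{[1]}_{k+1}.
\]
By the ergodic theorem and \eqref{mob}, $\frac1n\sum_{k=0}^{n-1}A_kd_k\to-\mm$ in probability. This is assertion 3.
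\end{proof}

\begin{proposition}\label{pr:red}
As $n\to\infty$, in probability,
\[
\frac{I_n(g)}{nr(u_n)}+\frac1n\sum_{k=0}^{n-1}A_kd_k\longrightarrow0 .
\]
\end{proposition}

\begin{proof}
We use \eqref{decomp}. The sequence $V_n$ is tight. Cutting the integral that defines $h_{s,1}$ at time $\ell$ changes $U_0$ by $O(\varrho^\ell)$. So Lemma \ref{le:cov} gives $E(\frac1n\sum_{k<n}U_k)^2\leq C\ell n^{2H-2}=o(r(u_n)^2)$.

By \eqref{dsk}, the variable $\Delta_k/r(u_n)-A_kd_k$ is centered given $\F_k$ and is bounded by the $\F_k$-measurable variable
\[
\Upsilon_k=C\sum_{u\geq0}w_n(u)J_{k-u,k},\qquad w_n(u)=\Big|\frac{r(u+1)}{r(u_n)}-1\Big|+\frac{(u+1)^{2H-3}}{r(u_n)} .
\]
After truncation on the events $\{\Upsilon_k\leq n\}$, it suffices to prove that $nE[(\Upsilon_0/n\wedge1)^2]\to0$. Fix $\varepsilon\in(0,\frac12)$. For $|u-u_n|\leq\varepsilon u_n$ and $n$ large, $w_n(u)\leq C\varepsilon$. By \eqref{tail}, these lags contribute at most $CnE[(\varepsilon A_0/n\wedge1)^2]\leq C\varepsilon$. For all $u$ we have $w_n(u)\leq C\log n$, so the other lags contribute $o(1)$ by \eqref{lag}.
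\end{proof}

The variable $d_j$ is a bounded function of $(\sh^jR,X_j,\xi_j)$, so it is also defined under $P^*$. Under that law put $N_k=\sum_{j=-\infty}^{k-1}J_{0,j}d_j$. Put also
\[
\Theta_k(a)=E[e^{iad_k}-1\,|\,R,X_k],\qquad a\geq0 .
\]
Since $d_k$ is bounded and conditionally centered, $|\Theta_k(a)|\leq C(a\wedge1)^2$ and $|\partial_a\Theta_k(a)|\leq C(a\wedge1)$.

\begin{proposition}\label{pr:stable}
As $n\to\infty$, $E\exp\big(\frac in\sum_{k=0}^{n-1}A_kd_k\big)\to e^{\Lambda(g)}$, where
\begin{equation}\label{Lambda}
\Lambda(g)=\frac\mm\lambda\int_0^\infty E^*\big[e^{iaN_0}\Theta_0(a)\big]\frac{da}{a^2}.
\end{equation}
Moreover $\Lambda(tg)=t\Lambda(g)$ for $t>0$, and $\operatorname{Re}\Lambda(g)=-\sigma(g)$.
\end{proposition}

\begin{proof}
Let $M_k=\frac1n\sum_{j=0}^{k-1}A_jd_j$ and $e_k=E[e^{iM_k}|R]$. By conditioning on $\F_k$ and by \eqref{tail},
\begin{equation}\label{incr}
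e_{k+1}-e_k=E\big[e^{iM_k}\Theta_k(A_k/n)\,\big|\,R\big],\qquad\|e_{k+1}-e_k\|_2\leq C/n .
\end{equation}
Fix $m\geq1$, take $n$ so large that $\ell\geq m$, and let $k\geq3\ell$. We make three changes in the conditional expectation in \eqref{incr}, and measure the errors in $L^1$.

First we remove from $M_k$ the terms of index $k-j$ with $m<j\leq3\ell$. Let $\varepsilon>0$. By \eqref{tail}, the events $\{A_k\leq\varepsilon n\}$ and $\{\sum_jA_{k-j}\leq\varepsilon n\}$ contribute at most $C\varepsilon/n$ to the error. By \eqref{pair}, the remaining event has probability at most
\[
\sum_{j=m+1}^{3\ell}P\Big(A_{k-j}>\frac{\varepsilon n}{2j^2},\ A_k>\varepsilon n\Big)\leq\frac{C_\varepsilon}n\Big(\frac{\ell^4}n+\sum_{j>m}j\|\Gamma_j\|_2\Big).
\]
Thus the error is at most $\varepsilon_{m,n}/n$, where $\lim_m\limsup_n\varepsilon_{m,n}=0$.

Next, for $k-m\leq j\leq k$, we replace $A_j$ by $J_{k-m,j}A_{k-m}$. The two differ by at most $C_m$. By the bounds on $\Theta_k$ and its derivative, the error is at most $C_mn^{-1}E[(A_0+1)/n\wedge1]=o(1/n)$. After conditioning on $\F_{k-m}$, we are left with
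\[
E\big[e^{iM_{k-3\ell}}F_m(A_{k-m}/n,\sh^{k-m}R,X_{k-m})\,\big|\,R\big],
\]
where
\[
F_m(a,R,X_0)=E\Big[\exp\Big(ia\sum_{j=0}^{m-1}J_{0,j}d_j\Big)\Theta_m(aJ_{0,m})\,\Big|\,R,X_0\Big].
\]
This function is Lipschitz in $a$, and $|F_m|\leq C_m(a\wedge1)^2$.

Finally we factorize the conditional expectation. To do so we replace $A_{k-m}$ by $A^{[\ell]}_{k-m}$, apply \eqref{forw} across a gap of length at least $\ell$, and restore $A_{k-m}$. By \eqref{trunc} the error is $o(1/n)$. The result is $e_{k-3\ell}z_k$, where
\[
z_k=E[F_m(A_{k-m}/n,\sh^{k-m}R,X_{k-m})\,|\,R],\qquad\|z_k\|_2\leq C_m/n .
\]

By \eqref{incr}, $\|e_k-e_{k-3\ell}\|_2\leq C\ell/n$, and the indices $k<3\ell$ contribute $O(\ell/n)$ in total. Therefore
\begin{equation}\label{rec}
e_{k+1}=e_k(1+z_k)+\eta_k,\qquad\sum_{k=0}^{n-1}E|\eta_k|\leq\varepsilon_{m,n}+o(1).
\end{equation}
By Proposition \ref{pr:tail}, $\sum_{k<n}z_k\to\mathcal I(F_m)$ and $\sum_{k<n}|z_k|\leq\mathcal I(|F_m|)+o(1)$ in probability. Also $\sum_{k<n}E|z_k|^2\to0$. Furthermore,
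\[
\mathcal I(|F_m|)\leq CE^*\int_0^\infty(aJ_{0,m}\wedge1)^2\frac{da}{a^2}=2CE^*J_{0,m}=2C
\]
uniformly in $m$. Solving \eqref{rec} and using $|e_n|\leq1$, we find
\[
\lim_{m\to\infty}\limsup_{n\to\infty}\big|Ee_n-e^{\mathcal I(F_m)}\big|=0 .
\]
The substitution $a\mapsto a/J_{0,m}$, followed by \eqref{shift}, gives
\[
\mathcal I(F_m)=\frac\mm\lambda\int_0^\infty E^*\big[e^{ia(N_0-N_{-m})}\Theta_0(a)\big]\frac{da}{a^2},
\]
which tends to $\Lambda(g)$ by dominated convergence. Homogeneity follows by rescaling $a$.

To compute the real part, condition on $R$ and the path up to time $0$, and use $\int_0^\infty(1-\cos az)a^{-2}da=\frac\pi2|z|$. We get $\operatorname{Re}\Lambda(g)=-\frac{\pi\mm}{2\lambda}E^*[|N_1|-|N_0|]$. Let $\Psi_j=(|N_{j+1}|-|N_j|)/\sum_kJ_{0,k}$. Then $\Psi_j=\Psi_0\circ\sh^j$ and $\sum_j|\Psi_j|\leq C$. By \eqref{shift},
\[
E^*[|N_1|-|N_0|]=\sum_{k\in\Z}E^*[J_{0,k}\Psi_0]=\sum_{k\in\Z}E^*\Psi_{-k}=E^*\Big[\frac{|N_\infty|}{\sum_kJ_{0,k}}\Big].
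\]
The terms $J_{0,j}h_j$ telescope in $N_\infty$, so that $N_\infty=W(g)$.
\end{proof}

\begin{proposition}\label{pr:nondeg}
We have $\sigma(g)=0$ if and only if $g'$ is a constant multiple of $b'$.
\end{proposition}

\begin{proof}
Clearly $W(b)=\int_\R\partial_tJ_{0,t}\,dt=0$. Conversely, suppose that $W(g)=0$ $P^*$-almost surely. Let $f_{s,t}$ be the flow of the equation. Let $W_s^+(x)$ and $W^-_s(x)$ be the integrals of $\partial_x[g(t,f_{s,t}(x))]$ over $t>s$ and $t<s$. By the flow property, almost surely, for every $s$,
\begin{equation}\label{WW}
W_s^-+W_s^+=0\quad\text{almost everywhere on }\TT .
\end{equation}
Fix rational $s,y$ and $\varepsilon>0$, and add to $G$ a smooth step of height $y$ located in $[s,s+\varepsilon]$. By \eqref{sob} this is a Cameron-Martin shift, so \eqref{WW} persists. The shift changes neither $W_s^-$ nor $W^+_{s+\varepsilon}$. Let $\tilde f$ be the perturbed flow and $\kappa_\varepsilon=f_{s,s+\varepsilon}^{-1}\circ\tilde f_{s,s+\varepsilon}$. We obtain
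\[
W_s^-+\kappa_\varepsilon'\,W_s^+\circ\kappa_\varepsilon=O(\varepsilon).
\]
As $\varepsilon\to0$, $\kappa_\varepsilon$ tends in $C^1$ to the rotation by $y$. By Lusin's theorem, $W_s^+\circ\kappa_\varepsilon\to W^+_s(\cdot+y)$ in measure. Thus $W_s^+$ is invariant under all rational rotations, and so equals a constant $w_s$ almost everywhere. For rational $s<t$,
\[
w_s=\partial_x\int_s^tg(u,f_{s,u}(x))\,du+w_tf'_{s,t}(x).
\]
Integration over $\TT$ gives $w_s=w_t=:w$. Dividing by $t-s$ and letting $t\downarrow s$, we find $g'+wb'=0$.
\end{proof}

\begin{remark}
Take $b(t,x)=\sum_{i<p}\mu_i\varphi_i(t)-\alpha\sin2\pi x$ with $\alpha>0$. Then $Z=(0,\dots,0,\mm/\alpha)^\top$, and the LSE overestimates $\alpha$ by a deterministic amount to leading order:
\[
(\log n)^{2-2H}(\widehat\alpha_n-\alpha)\longrightarrow H(2H-1)\lambda^{2-2H}(Q^{-1})_{pp}\,\mm/\alpha
\]
in probability. If the mean direction is unknown as well, so that $\cos2\pi x$ is one of the regressors, the limit has a non-degenerate Cauchy component.
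\end{remark}

The slow rate is caused by the long lags in the trace term, and it disappears if they are discarded.

\begin{proposition}
Define $\widehat\theta_n^{\,\kappa}$ by restricting the double integral in \eqref{trace} to $t-s\leq\kappa\log n$. If $\kappa>0$ is small enough, then $\widehat\theta_n^{\,\kappa}-\theta=O_P(n^{-\gamma})$ for some $\gamma>0$.
\end{proposition}

\begin{proof}
The $O(1)$ terms in Lemma \ref{le:transfer} are bounded by absolutely convergent integrals, so they remain $O(1)$. With the same restriction, $D_0$ has $L^2$ norm at most $Cn^{2\kappa L}$. Its mean is $O(\varrho^{\kappa\log n})$, by \eqref{mean} and \eqref{decay}. By Lemma \ref{le:cov} with $m=\ell$, the error is $O_P(\varrho^{\kappa\log n}+n^{2\kappa L}\ell^{1/2}n^{H-1})$.
\end{proof}

\section{LSE for the equation of the second kind with periodic drift}

As in \cite{BEV}, we now replace $B^H$ in \eqref{sde} and \eqref{lse} by the noise of \cite{KS},
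\[
G_t=Y_t^{(1)}=\int_0^te^{-s}dB^H_{a_s},\qquad a_s=He^{s/H},
\]
and call $\widetilde\theta_n$ the resulting LSE. This process has stationary increments. Its covariance density, given in \cite{KS,BEV}, can be written
\[
r(u)=H(2H-1)\Big(2H\sinh\frac{|u|}{2H}\Big)^{2H-2}.
\]
It has the same singularity at $0$ as for fBm, but it is integrable.

\begin{theorem}\label{th:second}
Assume that $\frac12<H<1$. Then $\widetilde\theta_n\to\theta$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{back}, $EJ_{s,t}\leq C$ for $s\leq t$. Since $r$ is integrable, so is the variable $D_0$ in \eqref{Dk}. Fubini's theorem and \eqref{mean} give $ED_0=0$. By the ergodic theorem and Lemma \ref{le:transfer}, $I_n(\varphi)/n\to0$ and $Q_n/n\to Q$ almost surely.
\end{proof}

\begin{remark}
For the linear model of \cite{BEV}, both kinds of noise give strong consistency. Here only the second kind does. We have not determined the limit law of $\widetilde\theta_n$, and our proofs do not cover $H<\frac12$ or state spaces of higher dimension.
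\end{remark}

\section{Appendix}

Everything in this section holds for both kinds of noise. Since the noise is additive, $D_sX_t=J_{s,t}\1_{\{s\leq t\}}$, which is bounded on bounded time intervals. Formula \eqref{trace} is then the usual relation between Skorohod and pathwise integrals \cite[Section 5.2]{Nualart}. For $Y^{(1)}$ it follows by the deterministic time change $a_s$. By Young's inequality, $|\int_k^{k+1}g\,dG|$ is bounded by a polynomial in a H\"older norm of $G$ on $[k,k+1]$, and so has all moments.

\subsection*{Splitting the noise}

The spectral density of $dG$ is at least $c/(1+\omega^2)$. Indeed, for fBm it equals $c|\omega|^{1-2H}$. For $Y^{(1)}$, the binomial series writes $r$ as a positive combination of functions $e^{-a|u|}$. Hence, for step functions $f$,
\begin{equation}\label{sob}
\operatorname{Var}\int f\,dG\geq c\|f\|^2_{H^{-1}(\R)} .
\end{equation}
In particular, primitives of functions in $C_c^\infty(\R)$ belong to the Cameron-Martin space of $G$.

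We now choose $\psi$. For $w\in C_0[0,1]$, let $f_w$ be the time one map of the equation driven by $w$, and let $O(w)$ be the oscillation of $\log f_w'$ on $\TT$. By Gronwall's lemma, $O$ is Lipschitz for the supremum norm. Since $b'\not\equiv0$ has zero mean in $x$, there is a continuous path $x(t)$ with $\int_0^1b'(t,x(t))dt\neq0$. This path solves the equation for some driver $w_0$. As $\int_\TT f'_{w_0}=1$, we get $O(w_0)>0$. Fix $\tau\in(0,1)$ with $8L\tau<O(w_0)$, and a smooth probability density $\psi$ supported in $(1-\tau,1)$. Write $R^k=(R_{k+t}-R_k)_{0\leq t\leq1}$.

\begin{lemma}\label{le:split}
The representation \eqref{split} holds in law, with centered $\xi_k$ of positive variance. The sequence $(R^k)$ is stationary, and $R^0$ has full support in $C_0[0,1]$. If $\Phi$ is a Lipschitz function of $R^0,\dots,R^m$ and $\varepsilon>0$, then for all $u\geq1$ and $I\subset\{0,\dots,u\}$,
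\begin{equation}\label{conc}
P\Big(\Big|\sum_{j\in I}(\Phi\circ\sh^j-E\Phi)\Big|>\varepsilon u\Big)\leq2\exp(-cu^{2-2H}).
\end{equation}
\end{lemma}

\begin{proof}
The functions $\psi(\cdot-k)$ are orthogonal in $H^1(\R)$. By Bessel's inequality and \eqref{sob}, if $E\xi_0^2$ is small enough, then $E\xi_0^2\sum_k\langle f,\psi(\cdot-k)\rangle^2\leq\frac12\operatorname{Var}\int f\,dG$. Subtracting the left side from $\operatorname{Var}\int f\,dG$ defines a continuous centered Gaussian process $R$, with increments stationary under integer shifts, such that
\begin{equation}\label{compare}
\tfrac12\operatorname{Var}\int f\,dG\leq\operatorname{Var}\int f\,dR\leq\operatorname{Var}\int f\,dG .
\end{equation}
So $R$ and $G$ have the same Cameron-Martin space, which gives the support. If $w$ lies in the unit ball of this space for $R$, then $\sum_{j=0}^{u-1}\sup_{t\leq1}|w_{j+t}-w_j|=\int_0^uf\,dw$ for a step function $|f|\leq1$. This is at most $u^H$, because $0\leq r(t)\leq H(2H-1)|t|^{2H-2}$. Now \eqref{conc} is the Gaussian concentration inequality.
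\end{proof}

Given $R$, the real lift of $X_{k+1}$ is a function of $X_k$ and $\xi_k$. Its partial derivatives are $J_{k,k+1}$ and $\int_0^1J_{k+u,k+1}\psi(u)du$, and both lie in $[e^{-L},e^L]$. Hence the chain on $\TT$ has transition densities $p_k(x,y)\in[c,C]$, uniformly in $R$. By Doeblin's argument it has a unique version indexed by $\Z$, in which $X_k$ has a conditional density $\pi_k\in[c,C]$. This defines $P$. If $\Phi\geq0$ depends on $R$ and $(X_i,\xi_i)_{i\geq k}$, then
\begin{equation}\label{forw}
E[\Phi|\F_j]=(1+O(\varrho^{k-j}))\,E[\Phi|R],\qquad j<k .
\end{equation}

The flow consists of diffeomorphisms of $\TT$. The change of variables $X_0\mapsto X_k$ gives
\begin{equation}\label{shift}
E^*[J_{0,k}\,\Phi\circ\sh^k]=E^*\Phi,\qquad k\in\Z .
\end{equation}
In particular, the inverse maps define, given $R$, a backward Markov chain. Its density for a transition from $y$ to $x$ is $p_k(x,y)E[J_{k,k+1}|R,X_k=x,X_{k+1}=y]$, which again lies in $[c,C]$. Let $\chi_k\in[c,C]$ be the conditional density at time $k$ of its version indexed by $\Z$. Doeblin's argument now reads
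\begin{equation}\label{back}
E[J_{j,k}v(X_k)|\F_j]=\chi_j(X_j)\int_\TT v+O(\varrho^{k-j}\|v\|_\infty),\qquad j\leq k .
\end{equation}
Consequently $E[J_{0,1}\chi_1(X_1)|\F_0]=\chi_0(X_0)$, and
\begin{equation}\label{mob}
\mm=E\big[A_1^{[1]}\chi_1(X_1)\big]>0 .
\end{equation}
For $k\leq t\leq k+1$, the variable $g'(t,X_t)J_{k,t}$ is the derivative of a periodic function of $X_k$, so its integral in $X_k$ vanishes. Thus \eqref{back} implies
\begin{equation}\label{decay}
\big|E[g'(t,X_t)J_{j,t}|\F_j]\big|\leq C\varrho^{t-j},\qquad t\geq j .
\end{equation}

\begin{lemma}\label{le:cov}
Let $\Phi,\Psi\in L^2(P)$ be functions of $(R^j,\xi_j,X_j)_{|j|\leq m}$, with $m\geq1$. For $k\geq10m$,
\[
|\operatorname{Cov}(\Phi,\Psi\circ\sh^k)|\leq C(mk^{2H-2}+\varrho^m)\|\Phi\|_2\|\Psi\|_2 .
\]
Hence $\sh$ is mixing, and $\operatorname{Var}(\frac1n\sum_{k=0}^{n-1}\Phi\circ\sh^k)\leq C(mn^{2H-2}+\varrho^m)\|\Phi\|_2^2$.
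\end{lemma}

\begin{proof}
By \eqref{forw}, at the cost of the term $\varrho^m$ we may replace each variable by its conditional mean given $R$, computed for a chain started from the uniform law $m$ steps before its window. We are left with functions of the increments of $R$ on $[-2m,2m+1]$ and on its translate by $k$. The maximal correlation between two jointly Gaussian families is that of their linear spans \cite{KR}. For step functions $f_1,f_2$ supported in the two intervals,
\[
\Big|\operatorname{Cov}\Big(\int f_1dR,\int f_2dR\Big)\Big|=\Big|\iint f_1(s)f_2(t)r(t-s)\,ds\,dt\Big|\leq Cmk^{2H-2}\|f_1\|_{H^{-1}}\|f_2\|_{H^{-1}} .
\]
Indeed, after multiplication by smooth cutoffs, the kernel has norm at most $Cmk^{2H-2}$ in $H^1\otimes H^1$. We conclude with \eqref{sob} and \eqref{compare}.
\end{proof}

\subsection*{The derivative of the flow}

\begin{lemma}\label{le:contr}
Let $\mathcal K\subset\R\setminus\{0\}$ be compact. There are functions $\Gamma_k\in(0,1]$ of $R$, with $\|\Gamma_k\|_2\leq C\exp(-ck^{2-2H})$ and $E\log\Gamma_k\leq-c(k-1)$, such that for $\omega\in\mathcal K$,
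\[
E[J_{0,k}^{1/2}|R,X_0]\leq C\Gamma_k,\qquad\big|E[J_{0,k}^{1+i\omega}v(X_k)|R,X_0]\big|\leq C\Gamma_k\|v\|_\infty .
\]
\end{lemma}

\begin{proof}
Call $j$ good if $O(R^j)\geq7L\tau$. Condition on $R$ and on $X_{j-1},X_{j+1}\in\TT$, and fix a lift of $X_{j-1}$. The pair $(\xi_{j-1},\xi_j)$ is determined by the lifts of $X_j$ and $X_{j+1}$. By the bounds on the partial derivatives, its conditional law dominates $c$ times a law under which the lift of $X_{j+1}$ is fixed and the lift $y$ of $X_j$ is uniform on a unit interval. Under the latter, $\log J_{j-1,j+1}$ is a uniformly bounded and uniformly Lipschitz function of $y$.

For fixed $X_i$, a change of $\xi_i$ alters $\log J_{i,i+1}$ by at most $2L\tau$. So when $j$ is good, this function of $y$ has oscillation at least $7L\tau-6L\tau=L\tau$. Such functions form a compact subset of $C[0,1]$ containing no constant. Hence there is $\gamma\in(0,1)$ such that, for good $j$, with $J=J_{j-1,j+1}$ and $\bar E$ the above conditional expectation,
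\[
\bar EJ^{1/2}\leq\gamma(\bar EJ)^{1/2},\qquad|\bar EJ^{1+i\omega}|\leq\gamma\bar EJ .
\]
For the other $j$ these bounds hold with $1$ in place of $\gamma$.

Let $\Gamma_k$ be $\gamma$ raised to the number of good odd $j\in[0,k)$. Given $R$, $X_k$ and the states at even times, the successive factors of $J_{0,k}$ are independent. We multiply the bounds and use Jensen's inequality and $E[J_{0,k}|R,X_0]\leq C$. This gives the two inequalities. The bounds on $\Gamma_k$ follow from \eqref{conc} applied to $\Phi=(O(R^0)-7L\tau)_+\wedge1$, which has positive mean.
\end{proof}

In particular $A_0$ and $\sum_{k\geq0}J_{0,k}$ are almost surely finite, and
\begin{equation}\label{trunc}
EJ_{0,m}^{1/2}+E(A_0-A_0^{[m]})^{1/2}\leq C\exp(-cm^{2-2H}).
\end{equation}

\begin{lemma}\label{le:transfer}
The solution started at $x_0$ can be coupled with the stationary one so that the two values of $Q_n$, and the two values of $I_n(g)$, differ by $O(1)$ almost surely. Moreover, almost surely, $I_n(g)=\sum_{k=0}^{n-1}D_k+O(1)$ and $Q_n/n\to Q$, which is positive definite. Finally,
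\begin{equation}\label{mean}
E\int_0^1g(t,X_t)\,dG_t=\int_0^1\!\!\int_{-\infty}^tE[g'(t,X_t)J_{s,t}]\,r(t-s)\,ds\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Given $R$, Doeblin's coupling makes the two sequences $(X_k,\xi_k)$ agree from a finite time $T$ on. The parts of the double integrals with $s\leq T$ converge absolutely, since $A_T$ and $\sum_{k\geq T}J_{T,k}$ are finite. This gives the $O(1)$ bounds. The convergence of $Q_n/n$ is the ergodic theorem. For $t\geq0$, $X_t$ is the image of $X_0$ by a diffeomorphism independent of $X_0$ given $R$. So $X_t$ has full support, and $Q$ is positive definite.

For the solution started at $x_0$, the variable $I_{k+1}(g)-I_k(g)$ is a Skorohod integral and has mean zero. Take expectations in \eqref{trace} and let $k\to\infty$. For each fixed lag $t-s$ the expectations converge to their stationary values by \eqref{forw}, and \eqref{decay} provides domination. This gives \eqref{mean}.
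\end{proof}

Let $S_u=\log J_{-u,0}$ for integers $u\geq0$. Under the law $\bar P^*=\chi_0(X_0)P^*$, which is comparable to $P^*$, the backward chain is stationary, so $S$ has stationary increments. If $\Phi\geq0$ depends on $R,X_0,\xi_{-u},\dots,\xi_{-1}$, then \eqref{shift} and the bounds on $\pi_k$ give
\begin{equation}\label{tilt}
E[\Phi|R,X_0]\leq CE^*[e^{-S_u}\Phi|R,X_0].
\end{equation}

\begin{lemma}\label{le:ld}
We have $\lambda=E^*[J_{0,1}\chi_1(X_1)\log J_{0,1}]>0$. For each $\varepsilon\in(0,1)$,
\begin{equation}\label{ld}
P^*(|S_u-\lambda u|>\varepsilon u)\leq C\exp(-cu^{2-2H}),
\end{equation}
\begin{equation}\label{lag}
\lim_{x\to\infty}xE\Big[\Big(1\wedge\frac{\log x}x\sum_{u\geq0:\,|u-u_x|>\varepsilon u_x}e^{S_u}\Big)^2\Big]=0 .
\end{equation}
\end{lemma}

\begin{proof}
Take the first formula as a definition, so that $\lambda=\bar E^*S_1$. Given $R$, the backward chain forgets its state at a uniform exponential rate. By Azuma's inequality, $|S_u-\bar E^*[S_u|R]|\leq\varepsilon u/3$ outside an event of probability $2e^{-cu}$. Next, $\bar E^*[S_u|R]$ is a sum of $u$ shifts of one function of $R$. Starting the backward chain from the uniform law $m$ steps away approximates this function, within $C\varrho^m$, by a Lipschitz function of finitely many $R^j$. So \eqref{conc} gives \eqref{ld}.

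Since $|S_u|\leq Lu$, it follows that $E^*[J_{0,u}\log J_{0,u}]=E^*S_u=\lambda u+o(u)$. Thus the two definitions of $\lambda$ agree. By Jensen's inequality given $R$, \eqref{shift} and Lemma \ref{le:contr}, $E^*S_u\geq-2E\log(C\Gamma_u)$. Hence $\lambda>0$.

By the Cauchy-Schwarz inequality and \eqref{tilt}, the quantity in \eqref{lag} is at most
\[
C(\log x)^2\sum_{|u-u_x|>\varepsilon u_x}(u+1)^2E^*e^{-|S_u-\log x|}.
\]
Each expectation is at most $C\exp(-c(u\vee u_x)^{2-2H})$. This follows from $S_u\leq Lu$ when $u\leq(\log x)/(2L)$, and from \eqref{ld} otherwise. So the bound tends to $0$.
\end{proof}

\subsection*{The tail of $A_0$}

\begin{lemma}
For $y,z>0$ and $j\geq1$,
\begin{equation}\label{tail}
\|P(A_0>y\,|\,R,X_0)\|_2\leq C/y,
\end{equation}
\begin{equation}\label{pair}
P(A_0>y,\,A_j>z)\leq\frac{Cj}{yz}+\frac{C\|\Gamma_j\|_2}{\sqrt{yz}} .
\end{equation}
\end{lemma}

\begin{proof}
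For $m\in\Z$, let $K_m(u)=\#\{0\leq j\leq u:S_j\in[m,m+1)\}$ and $K_m=K_m(\infty)$. We first show that $\sup_mE^*K_m^6<\infty$, a bound of a type familiar in renewal theory for stationary increments \cite{Berbee}. By H\"older's inequality,
\begin{align*}
\sum_{j=0}^T\#\{j\leq u\leq T:S_u-S_j\in[m,m+1)\}^6
&\leq\sum_iK_i(T)\big(K_{i+m}(T)+K_{i+m+1}(T)\big)^6\\
\leq2^6\sum_iK_i(T)^7&\leq2^6\sum_{j=0}^T\#\{0\leq u\leq T:|S_u-S_j|<1\}^6 .
\end{align*}
Under $\bar P^*$, each of the last counts has $L^6$ norm at most $1+2\sum_u\bar P^*(S_u<1)^{1/6}$, which is finite by \eqref{ld}. Take expectations, divide by $T$ and let $T\to\infty$. This gives the claim.

Since $K_m^3\leq3\sum_u\1_{\{S_u\in[m,m+1)\}}K_m(u)^2$, inequality \eqref{tilt} gives
\[
E[K_m^3|R,X_0]\leq Ce^{-m}E^*[K_m^3|R,X_0].
\]
Now $A_0\leq C\sum_me^mK_m$. So for $a\in\Z$, the inequality $A_0>e^a$ forces $K_m\geq1\vee ce^{(a-m)/2}$ for some $m$. By Markov's inequality,
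\[
P(A_0>e^a|R,X_0)\leq Ce^{-a}\sum_me^{-|a-m|/2}E^*[K_m^3|R,X_0],
\]
which proves \eqref{tail}.

For \eqref{pair}, write $A_j=A_j^{[j]}+J_{0,j}A_0$. By \eqref{back} and Lemma \ref{le:contr},
\[
P(A_j>z|\F_0)\leq Cj/z+C\Gamma_j(A_0/z)^{1/2}.
\]
It remains to note that \eqref{tail} implies $\|E[A_0^{1/2}\1_{\{A_0>y\}}|R]\|_2\leq Cy^{-1/2}$.
\end{proof}

\begin{proposition}\label{pr:tail}
Let $F(a,R,x)$ be measurable and continuous in $a>0$, with $|F|\leq C(a\wedge1)^2$. Then, in $L^1$,
\[
\sum_{k=0}^{n-1}E\big[F(A_k/n,\sh^kR,X_k)\,\big|\,R\big]\longrightarrow\mathcal I(F):=\frac\mm\lambda\int_0^\infty E^*F(a,R,X_0)\,\frac{da}{a^2}.
\]
Moreover, $yP(A_0>y)\to\mm/\lambda$ as $y\to\infty$.
\end{proposition}

\begin{proof}
Let $\mu$ be the law of $(R,X_0)$ under $P^*$, and put $\mathcal I_y(F)=yEF(A_0/y,R,X_0)$. By \eqref{tail}, the ranges $a<\varepsilon$ and $a>1/\varepsilon$ contribute at most $C\varepsilon$ to $\mathcal I_y(|F|)$. The remaining range contributes at most $C\varepsilon^{-1}\|\sup_a|F|\|_{L^2(\mu)}$. By density, it is therefore enough to prove convergence for $F=\phi(\log a)v(R,x)$, where $\phi\in C_c^\infty(\R)$ and $v$ is bounded and involves finitely many $R^j$.

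\emph{Step 1: the form of the limit.} By \eqref{tail}, any sequence tending to infinity has a subsequence $y_j$ along which $y_jP(A_0/y_j\in\cdot)$ converges vaguely on $(0,\infty)$ to a measure $\nu$. Put
\[
q_s(R,x)=e^s\pi_0(x)E[\phi(\log A_0-s)\,|\,R,X_0=x].
\]
By \eqref{tail}, $q_s$ and $\partial_sq_s$ are bounded in $L^2(\mu)$. Along a further subsequence, $s\mapsto q_{s+\log y_j}$ converges weakly in $H^1_{loc}(\R;L^2(\mu))$ to a function $q(s)$ that is bounded in $L^2(\mu)$.

For fixed $k$ we have $A_k=J_{0,k}A_0+O(1)$, and $A_0$ is independent of $(\xi_i)_{i\geq0}$ given $(R,X_0)$. Stationarity thus gives, as $s\to\infty$,
\[
\langle q_s,v\rangle_\mu=e^sE[\phi(\log A_k-s)\,v\circ\sh^k]=E^*\big[J_{0,k}\,q_{s-\log J_{0,k}}(R,X_0)\,v\circ\sh^k\big]+o(1).
\]
Since $\log J_{0,k}$ is bounded, the last expectation is a continuous linear functional on $H^1_{loc}(\R;L^2(\mu))$. In the limit, for all $s$ and $k$,
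\begin{equation}\label{harm}
\langle q(s),v\rangle_\mu=E^*\big[J_{0,k}\,q(s-\log J_{0,k})(R,X_0)\,v\circ\sh^k\big].
\end{equation}
Let $\eta$ have Fourier transform in $C_c^\infty(\R\setminus\{0\})$. By \eqref{harm},
\[
\int\eta(s)\langle q(s),v\rangle_\mu\,ds=\int E^*\big[J_{0,k}\,\eta(s+\log J_{0,k})\,q(s)(R,X_0)\,v\circ\sh^k\big]ds .
\]
By Fourier inversion and Lemma \ref{le:contr}, the integrand on the right is at most $C\|\Gamma_k\|_2$ in modulus. For $|s|>2Lk$ it is also at most $Cs^{-2}$, by the decay of $\eta$ and \eqref{back}. Letting $k\to\infty$ shows that the left side is zero. So the bounded function $s\mapsto\langle q(s),v\rangle_\mu$ has Fourier transform supported at the origin, and is constant. Hence $q(s)=q$ does not depend on $s$.

Now let $k\to\infty$ in \eqref{harm}. By \eqref{back} and the mixing of $R$, we get $\langle q,v\rangle_\mu=\langle q,\chi_0\rangle_\mu\,\mu(v)$. Thus $q$ is a constant. Its value is $e^s\int\phi(\log a-s)\nu(da)$ for every $s$. As $\phi$ is arbitrary, $\nu(da)=c_*a^{-2}da$ for some $c_*\geq0$. Consequently, for all $F$ as in the statement,
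\begin{equation}\label{sub}
\mathcal I_{y_j}(F)\longrightarrow c_*\int_0^\infty E^*F(a,R,X_0)\,a^{-2}da .
\end{equation}

\emph{Step 2: the constant.} Let $\rho_0=\chi_0(X_0)$ and $\rho_1=J_{0,1}\chi_1(X_1)$, and take
\[
F(a,R,X_0)=E[(a\rho_0\wedge1)-(a\rho_1\wedge1)\,|\,R,X_0].
\]
Since $E[\rho_1|R,X_0]=\rho_0$, this function vanishes for small and for large $a$. By stationarity, dominated convergence and \eqref{mob},
\[
\mathcal I_y(F)=E\big[(A_1\chi_1(X_1)\wedge y)-(A_0\rho_1\wedge y)\big]\longrightarrow\mm .
\]
On the other hand, $\int_\varepsilon^\infty(a\rho\wedge1)a^{-2}da=\rho(1-\log(\varepsilon\rho))$ when $\varepsilon\rho<1$. So the integral in \eqref{sub} equals $E^*[\rho_1\log\rho_1-\rho_0\log\rho_0]$. By \eqref{shift}, $E^*[\rho_1\log\chi_1(X_1)]=E^*[\rho_0\log\rho_0]$, and the integral reduces to $E^*[\rho_1\log J_{0,1}]=\lambda$. Thus $c_*=\mm/\lambda$ for every subsequence. Hence $\mathcal I_y(F)\to\mathcal I(F)$ for all admissible $F$, and the tail asymptotics follow.

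\emph{Step 3: concentration.} For $F$ of product form, $\Phi=nE[F(A_0/n,R,X_0)|R]$ is bounded in $L^2$ by \eqref{tail}. Replace $A_0$ by $A_0^{[\ell]}$, and start the chain from the uniform law at time $-2\ell$. By \eqref{trunc} and \eqref{forw}, this changes $\Phi$ by $o(1)$ in $L^2$, and it makes $\Phi$ a function of $(R^j)_{|j|\leq2\ell}$. By Lemma \ref{le:cov}, the variance of $\frac1n\sum_{k=0}^{n-1}\Phi\circ\sh^k$ tends to $0$. Its mean tends to $\mathcal I(F)$ by Step 2.
\end{proof}

\end{document}
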